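# Doubly Exponential Bounds for Locally Decodable Codes for Oblivious Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally decodable code (LDC) allows any one of $n$ message bits to be recovered from a few bits of a corrupted codeword. Blocki, Cheng, Grigorescu, Li, Zheng and Zhu (*FOCS 2021*) proved that binary LDCs with $q=O(1)$ queries need length $\exp(\Omega(n^{1/(2q-3)}))$ to tolerate a constant fraction of insertions and deletions. Their hard channel is *oblivious*: it looks at neither the code nor the codeword, so the bound survives a shared secret key. Gupta (*STOC 2024*) later ruled out constant-query codes in the standard model, using errors tailored to the code. For oblivious channels, the exponential bound remained the best known, and no constant-query construction was known.

We show that the right length for oblivious channels is doubly exponential. For every constant error fraction, a single oblivious channel forces length $\exp(\exp(\Omega(n^{1/(4q^2)})))$ on every binary code with a constant number $q$ of queries. This holds even with adaptive queries and a shared key. Conversely, for every constant $k\ge1$ we construct a shared-key code with $2^{k+1}$ non-adaptive queries and length $\exp(\exp(O(n^{1/k})))$. It works for all oblivious channels whose error fraction is a sufficiently small constant depending on $k$.

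The lower bound combines higher-order Fourier analysis with an entropy argument over scales. The construction uses the fact that a fixed edit pattern is nearly affine at most scales.

## 1 Introduction

Locally decodable codes [KT00] encode $n$ message bits into $m$ bits, in such a way that any message bit can be recovered by reading $q$ bits of a corrupted codeword. For Hamming errors, two queries suffice at exponential length, and three suffice at subexponential length [Yek08, Efr12]. Insertions and deletions (*insdels*) are harder, because the decoder no longer knows which codeword positions it is reading. Insdel LDCs were introduced by Ostrovsky and Paskin-Cherniavsky, and the constructions of [OPC15, BBG+20] use polylogarithmically many queries.

Blocki et al. [BCG+21] proved the first lower bounds specific to this setting. The strongest form of their result, their Theorem 5, gives one random deletion process for which every constant-query code needs length $\exp(\Omega(n^{1/(2q-3)}))$. The process does not depend on the code or the codeword. The bound therefore applies to average-case decoding and to private-key codes. They also pointed out that no constant-query construction was known, even with shared randomness or an oblivious channel.

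Gupta [Gup24] then showed that constant-query codes for worst-case deletions do not exist at any length. Her adversary first examines the code, finds the few scales at which its codewords have structure, and spends its budget there. A channel fixed in advance cannot do this. It remained open whether the bound of [BCG+21] could be strengthened to nonexistence in its own setting, or was already close to optimal. We show that neither is the case.

Throughout, bits take values in $\{\pm1\}$, and we normalize the error budget as in [BCG+21].

**Definition 1 (Oblivious channel).** An *edit pattern* for $m$-bit strings specifies the positions at which symbols are deleted and inserted. It is *$\delta$-bounded* if it has at most $2\delta m$ operations. An *oblivious $\delta$-channel* applies a $\delta$-bounded pattern drawn from a fixed distribution, independently of its input. The values of the inserted symbols are unrestricted.

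**Definition 2 (Keyed codes).** A *keyed code* consists of an encoder $C(\cdot\,;R):\{\pm1\}^n\to\{\pm1\}^m$ and a randomized decoder $\mathsf{Dec}(y,i;R)$, which share a random key $R$. Suppose the decoder reads at most $q$ bits of the received word $y$, possibly adaptively.

* The code is *$(q,\varepsilon)$-decodable on average* for a channel if, for each $i\in[n]$, the decoder outputs $x_i$ with probability at least $1/2+\varepsilon$. The probability is over a uniform message $x$, the key, the channel and the decoder's coins.
* The code is a *$(q,\delta,\varepsilon)$ oblivious Insdel LDC with failure probability $\nu$* if, for each $\delta$-bounded pattern, the following holds with probability at least $1-\nu$ over the key. For all $x$, all $i$ and all values of the inserted symbols, the decoder outputs $x_i$ with probability at least $1/2+\varepsilon$.

### 1.1 Our results

#### 1.1.1 A doubly exponential lower bound

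**Theorem 1.** *For every $\delta\in(0,1]$ and $m\ge4$ there is an oblivious $\delta$-channel $\mathfrak C_{m,\delta}$ with the following property. For all constants $q\ge2$ and $\varepsilon>0$, every binary keyed code that is $(q,\varepsilon)$-decodable on average for $\mathfrak C_{m,\delta}$ satisfies*
$$n=O_{q,\delta,\varepsilon}\big((\log\log m)^{4q^2}\big).$$
*That is, $m\ge\exp(\exp(\Omega_{q,\delta,\varepsilon}(n^{1/(4q^2)})))$ for large $n$.*

The channel only deletes symbols and pads the end of the string. Theorem 1 adds a full exponential to Theorem 5 of [BCG+21]. It does the same for the private-key part of their Theorem 3, because a private-key Insdel LDC is decodable on average for every fixed channel within the error budget.

**Corollary 1.** *For constants $q\ge2$ and $\delta,\varepsilon>0$, binary $(q,\delta,\varepsilon)$ private-key Insdel LDCs, in the sense of [BCG+21, Appendix B], have length $\exp(\exp(\Omega(n^{1/(4q^2)})))$.*

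#### 1.1.2 A doubly exponential construction

**Theorem 2.** *For every integer $k\ge1$ there are constants $\delta_k,\varepsilon_k>0$ such that, for all large $n$, there is a binary $(2^{k+1},\delta_k,\varepsilon_k)$ oblivious Insdel LDC with a non-adaptive decoder, failure probability $2^{-\Omega(n^{1/k})}$, and length*
$$m=\exp\big(\exp(O_k(n^{1/k}))\big).$$

In particular, four queries suffice at length $\exp(\exp(O(n)))$. Theorem 2 uses both the shared key and the obliviousness of the errors. If the channel is fixed before the code, the key can be removed.

**Corollary 2.** *Let $k,n,m$ be as in Theorem 2. For every oblivious $\delta_k$-channel on $m$-bit strings, there is a deterministic code $\{\pm1\}^n\to\{\pm1\}^m$, with no key, that is $(2^{k+1},\varepsilon_k/2)$-decodable on average for that channel.*

Thus, for each constant $q\ge4$ and sufficiently small constants $\delta$ and $\varepsilon$, the best lower bound that an oblivious channel can give has the form $\exp(\exp(n^{\Theta_q(1)}))$.

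### 1.2 Overview of techniques

**What an oblivious channel can hide.** A channel can shift and stretch the whole codeword by random amounts. It can also perturb each of the $\log m$ scales, but it must divide its budget among them. Query distances are therefore blurred only to relative precision $1/N$, where $N=\mathrm{polylog}(m)$. This leaves $N^{O(q)}$ distinguishable query tuples, and counting them gives the exponential bound of [BCG+21]. We show that all these tuples together reveal only $\mathrm{polylog}(N)$ bits about the codeword.

**One scale.** Cut a query tuple at its largest gap. The product of the bits read by each part is a function of two variables, the shift and the stretch. The two functions are products of factors that are constant along two well-separated sets of directions. It follows that their correlation is controlled by a two-dimensional Gowers norm, even if the parts contain gaps of very different sizes. By the inverse theorem for this norm, each part has only $N^{O(1)}$ essentially different behaviors. We can identify the right one from $O(\log N)$ samples, each obtained recursively.

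**Many scales.** We cannot afford to sample at all $\log m$ scales. However, the entropy of a $b$-bit sample, conditioned on the dyadic block it comes from, is monotone in the block length and lies in $[0,b]$. All scales well inside a range of nearly constant entropy produce nearly the same samples. Hence $b\cdot\mathrm{polylog}(N)$ scales represent all the others.

**The construction.** At most scales, a fixed edit pattern acts locally as an affine map with unknown slope. The key selects a random scale. The codeword is a square wave with slowly varying frequency, and each digit of the frequency carries part of the message. Two nearby queries test one digit. The more significant digits and the unknown slope add an unknown phase to this test. This phase is the same for all pairs that the decoder reads, so its effect on the sign cancels over an even number of pairs.

### 1.3 Open questions

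**The inner exponent.** For small $\delta$ and $\varepsilon$, our bounds place it between $1/(4q^2)$ and $1/(\lfloor\log q\rfloor-1)$. We have not tracked the implied constants in Theorem 1 when $q$ grows with $n$.

**Channels that read the codeword.** Corollary 1 applies to these channels, but Theorem 2 does not. We do not settle whether constant-query private-key codes exist against them.

### 1.4 Further discussion about related work

Codes with polylogarithmic locality are known when the parties share randomness or the channel is oblivious [CLZ20, BB21].

Our proofs use several earlier ideas. The channel is a smooth version of the layered deletion process of [BCG+21]. Selecting a few scales by a monotone potential comes from Gupta [Gup24], who uses the selected scales to design her channel. We use them only in the analysis. Nets in the Gowers norm were used by Bhattacharyya and Gopi [BG17] to bound affine-invariant locally correctable codes. Lemma 2 is a concatenation statement of the kind introduced by Tao and Ziegler [TZ16] and made quantitative by Peluse and Prendiville [PP19]. We prove the case that we need. The estimator in Proposition 1 is the minimum-distance method of Yatracos [Yat85].

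In the construction, Lemma 7 is a quantitative differentiation argument (see [Che12]). Well-separated digits also appear in the Hadamard variant of [BCG+21, Appendix C], which tolerates pure shifts.

### 1.5 Organization

Section 2 contains the analytic tools. Section 3 describes the channel, and Section 4 proves Theorem 1. Section 5, which can be read independently, proves Theorem 2 and Corollary 2.

## 2 Notation and Preliminary Lemmas

Logarithms are in base 2, and $\mathrm{TV}$ denotes total variation distance. All functions are Borel measurable. A function is *1-bounded* if it takes values in $[-1,1]$. A *mixture* of functions is their average under a probability distribution. We write $a\lesssim b$ for $a=O(b)$.

**Fact 1 (the standard subgaussian maximal inequality).** *If $x$ is uniform in $\{\pm1\}^n$ and $\mathcal V\subseteq[-1,1]^n$ has at most $2^b$ elements, then $\mathbb E\max_{v\in\mathcal V}\langle x,v\rangle\le\sqrt{2nb}$.*

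**Gowers norms.** Write $\Delta_hF(X)=F(X)F(X+h)$. For a bounded, compactly supported $F:\mathbb R^2\to\mathbb R$ and nonzero subspaces $H_1,\dots,H_d$, define
$$\|F\|_{H_1,\dots,H_d}^{2^d}=\int_{H_1\times\dots\times H_d}\int_{\mathbb R^2}\Delta_{h_1}\cdots\Delta_{h_d}F(X)\,dX\,dh .$$
This quantity is nonnegative and symmetric in the subspaces. When every $H_i$ is $\mathbb R^2$ we write $\|F\|_{U^d}$. The norms $U^d(\mathbb R)$ and $U^d(\mathbb Z)$ are defined in the same way. For $f$ supported on $[M]$, put $\|f\|_{U^d[M]}=\|f\|_{U^d(\mathbb Z)}/\|1_{[M]}\|_{U^d(\mathbb Z)}$.

We use two published results. The inverse theorem [GTZ12, Theorem 1.3] states that a 1-bounded $f$ with $\|f\|_{U^d[M]}\ge\varepsilon$ has correlation $\Omega_{d,\varepsilon}(1)$ with a $(d-1)$-step nilsequence of modulus at most 1 and complexity $O_{d,\varepsilon}(1)$. By [Alt20, Proposition 2.2], which builds on [BGSZ16], nilsequences of bounded step and complexity have nets of size $M^{O(1)}$, at any constant radius, in the supremum norm on $[M]$. Taking real and imaginary parts gives the only consequence we need.

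**Fact 2.** *For all $d\ge4$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds for every $M\ge2$. There is a set $\mathcal T$ of at most $M^C$ 1-bounded functions on $[M]$ such that every 1-bounded $f$ with $\|f\|_{U^d[M]}\ge\varepsilon$ satisfies $|\mathbb E_{t\in[M]}f(t)\Psi(t)|\ge c$ for some $\Psi\in\mathcal T$.*

**Lemma 1.** *Fix $d\ge4$, $K$ and $\varepsilon>0$, and let $N$ be a large integer. Consider the 1-bounded, $KN$-Lipschitz functions on $\mathbb R^2$ that vanish outside the ball of radius $K$. They can be partitioned into $N^{O(1)}$ classes, each of $U^d$-diameter at most $\varepsilon$.*

*Proof.* We first treat 1-bounded functions $f$ on $[M]$. Apply Fact 2 with a small constant $\varepsilon'$. Start with $g=0$. While some $\Psi\in\pm\mathcal T$ satisfies $\mathbb E(f-g)\Psi\ge c$, add $c\Psi$ to $g$. Each step lowers $\mathbb E(f-g)^2$ by at least $c^2$. So there are at most $c^{-2}$ steps, and $M^{O(1)}$ possible outcomes $g$.

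If $f$ and $f'$ have the same outcome, then $(f-f')/2$ has correlation less than $c$ with every member of $\mathcal T$. Hence $\|f-f'\|_{U^d[M]}\le2\varepsilon'$.

Now restrict a function $F$ to the grid $N^{-2}\mathbb Z^2$. Its support has indices $(i,j)\in[-n_0,n_0]^2$, where $n_0=\lceil KN^2\rceil$. The map $(i,j)\mapsto i+5n_0j$, followed by a translation, embeds these indices in $[M]$ with $M=O(N^4)$. It preserves additive quadruples in both directions, and therefore preserves parallelepipeds. Let $f$ be the resulting function on $[M]$, extended by zero. Comparing the integral with its Riemann sum gives
$$\|F-F'\|_{U^d}^{2^d}\lesssim\|f-f'\|_{U^d[M]}^{2^d}+1/N .$$
Choosing $\varepsilon'$ small enough completes the proof. ∎

**Lemma 2.** *Fix $k\ge2$, $l\ge1$ and $K$. Let $V_1,\dots,V_k,W_1,\dots,W_l$ be lines through the origin in $\mathbb R^2$, with every $V_i$ at angle at least $1/K$ from every $W_j$.*

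*Let $F$ be a mixture of products $f_1\cdots f_k$, where $f_i$ is 1-bounded and invariant under translation by $V_i$, and each product vanishes outside the ball of radius $K$. Let $G=g_1\cdots g_l$, where $g_j$ is 1-bounded and $W_j$-invariant. Then*
$$\Big|\int FG\Big|^{2^l}\lesssim\|F\|_{U^{kl}} .$$

*Proof.* Let $F_0$ be bounded and supported in a ball of constant radius. For lines $H_i$ and 1-bounded $H_i$-invariant functions $u_i$, we have
$$\Big|\int F_0u_1\cdots u_j\Big|\lesssim\|F_0\|_{H_1,\dots,H_j}.\tag{1}$$
For $j=1$ this is Cauchy–Schwarz, since $\|F_0\|_H^2=\int_{H^\perp}(\int_HF_0)^2$. For $j>1$, the case $j=1$ bounds the square of the left side by a constant times $\int_{H_1}\int\Delta_hF_0\prod_{i>1}\Delta_hu_i\,dX\,dh$. Only bounded $h$ contribute, so induction and Hölder's inequality give (1).

Next we show that, for each $W\in\{W_1,\dots,W_l\}$,
$$\|F\|_W^2\lesssim\|F\|_{U^k}.\tag{2}$$
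Choose orthonormal coordinates $(s,t)$ in which $W$ is the $t$-axis, and let $g(s)=\int F(s,t)\,dt$. Then $\|F\|_W^2=\iint F(s,t)g(s)\,ds\,dt$.

Consider one product $f_1\cdots f_k$ in the mixture. Without changing the product, we may assume that $f_k$ vanishes at distance more than $K$ from $V_k$. By the angle condition, $F_0=g(s)f_k(s,t)$ is supported in a ball of constant radius. Moreover, $s$ and the coordinate on which $f_k$ depends form a coordinate system whose Jacobian is bounded above and below. In these coordinates the inner integral in the definition of $\|F_0\|_{V_1,\dots,V_{k-1}}$ factors. Parametrizing each $V_i$ by its $s$-coordinate, we obtain
$$\|F_0\|_{V_1,\dots,V_{k-1}}^{2^{k-1}}\lesssim\int_{\mathbb R^{k-1}}\Big|\int_{\mathbb R}\Delta_{h_1}\cdots\Delta_{h_{k-1}}g\Big|\,dh\lesssim\|g\|_{U^k(\mathbb R)}^{2^{k-1}} .$$
The last step is Cauchy–Schwarz over a bounded range of $h$. Applying (1) and averaging over the mixture gives $\|F\|_W^2\lesssim\|g\|_{U^k(\mathbb R)}$.

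Now expand
$$\|g\|_{U^k(\mathbb R)}^{2^k}=\int\prod_{\omega\in\{0,1\}^k}F(s+\omega\cdot h,t_\omega)\,ds\,dh\prod_\omega dt_\omega .$$
Substitute $t_\omega=t+\omega\cdot h'+c_\omega$, with $c_\omega=0$ when $\omega$ has at most one nonzero entry. Only bounded $c$ contribute. For fixed $c$, the Gowers–Cauchy–Schwarz inequality bounds the remaining integral by $\|F\|_{U^k}^{2^k}$. This proves (2).

Every derivative $\Delta_{h_1}\cdots\Delta_{h_j}F$ satisfies the same hypotheses as $F$. Apply (2) to it, integrate over $h_i\in H_i$, and use Hölder's inequality. For arbitrary nonzero subspaces $H_i$, this gives
$$\|F\|_{W,H_1,\dots,H_j}^2\lesssim\|F\|_{\mathbb R^2,\dots,\mathbb R^2,H_1,\dots,H_j},$$
with $k$ copies of $\mathbb R^2$. By (1), $|\int FG|\lesssim\|F\|_{W_1,\dots,W_l}$. Replacing the lines $W_j$ one at a time proves the lemma. ∎

## 3 The Error Distribution

In Sections 3 and 4, the parameters $q,\delta,\varepsilon$ are constants and $m$ is sufficiently large. Put
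$$\eta=\delta/5,\qquad J=[1,1+\eta],\qquad L=\lfloor\log m\rfloor+1,\qquad N=L^2,\qquad w=\log N .$$
Thus $w=\Theta(\log\log m)$. Let $D_0$ be the largest power of two that is at most $m$, and let $M=8D_0$.

We regard a string $z\in\{\pm1\}^m$ as an $M$-periodic function on $\mathbb R$. It equals $z_{\lfloor p\rfloor}$ for $p\in[1,m+1)$, and it equals $1$ elsewhere in $[0,M)$.

**Description of the channel $\mathfrak C_{m,\delta}$.** All choices below are uniform and independent.

* **Step 1.** For $0\le s<L$ and integers $j\ge0$, choose $\zeta_{s,j}\in[0,1]$. Set
$$\psi(t)=\frac\eta L\sum_{s=0}^{L-1}\int_0^t\zeta_{s,\lfloor v/2^s\rfloor}\,dv .$$
* **Step 2.** Choose $u\in[0,\eta m]$ and $\rho\in J$. Set $\phi(t)=u+\rho\,(m+t+\psi(t))-m$.
* **Step 3.** On input $z$, output $y_t=z(\phi(t))$ for $t=1,\dots,m$.

We have $\phi(1)\ge1$, $\phi(t+1)\ge\phi(t)+1$ and $\phi(m)\le(1+\delta)m$. So the channel deletes at most $\delta m$ symbols and appends equally many. It is an oblivious $\delta$-channel.

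For $T\subseteq[m]$, let $\Lambda_T(z)=\mathbb E\prod_{t\in T}y_t$. We now approximate these moments by recursively defined quantities.

**Shapes.** A *scale* is a power of two in $[1,M]$. A *shape* $A$ of size $r$ consists of real numbers $0=a_1<\dots<a_r$ and scales $D_1,\dots,D_{r-1}$, called *labels*, such that
$$D_j\le a_{j+1}-a_j\le4D_j .$$
Let $D_A$ be the largest label, with $D_A=1$ if $r=1$. Then $a_r\le4rD_A$.

If $r\ge2$, cut $A$ at the first gap labeled $D_A$. This gives a left shape $A'$ and a right shape $A''$. The latter is translated to start at zero, and we write $a^*$ for its original starting point.

For a 1-bounded $z:\mathbb R\to\mathbb R$ and a scale $D\ge D_A$, define
$$F^z_A(p,\rho)=\begin{cases}z(p)&r=1,\\F^z_{A',D_A}(p,\rho)\,F^z_{A'',D_A}(p+\rho a^*,\rho)&r\ge2,\end{cases}$$
$$F^z_{A,D}(p,\rho)=\mathop{\mathbb E}_{\xi\in[0,D/N]}F^z_A(p+\xi,\rho).$$
Unrolling the recursion gives
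$$F^z_{A,D}(p,\rho)=\mathbb E_e\prod_{j=1}^rz(p+\rho a_j+e_j),\tag{3}$$
where the law of $e$ depends only on $D$ and the labels. We have $|e_1|\le rD/N$. Also $|e_{j+1}-e_j|\le rD_j/N$, because points $j$ and $j+1$ receive different shifts only after their gap has been cut.

The function $F^z_{A,D}$ is $(2N/D)$-Lipschitz in $p$. It is $8r^2N$-Lipschitz in $\rho$, since each of the $r-1$ cuts contributes at most $2Na^*/D_A\le8rN$.

Now let $T=\{t_1<\dots<t_r\}\subseteq[m]$. Given $\psi$, define a shape $A_\psi$ by $a_j=t_j+\psi(t_j)-t_1-\psi(t_1)$. Its label $D_j$ is the largest power of two that is at most $t_{j+1}-t_j$. This is a valid shape because $0\le\psi'\le\eta$, and its labels do not depend on $\psi$.

**Lemma 3.** *For $1\le|T|\le q$ and every string $z$,*
$$\Lambda_T(z)=\mathbb E\,F^z_{A_\psi,D_0}(\phi(t_1),\rho)+O(1/L).$$

*Proof.* By (3), the expectation on the right equals $\mathbb E\prod_jz(\phi(t_j)+e_j)$, with $e$ independent of $\phi$.

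Each interval $[t_j,t_{j+1}]$ contains a dyadic interval of length $\max(1,D_j/2)$. Fix $e$, and fix all channel randomness except $u$ and the variables $\zeta$ of these $r-1$ dyadic intervals. Then $\phi(t_1)$ and the differences $\phi(t_{j+1})-\phi(t_j)$ are independent. They are uniform on intervals of length $\eta m$ and at least $\eta D_j/(2L)$, respectively. Adding $e$ therefore changes their joint law in total variation by at most
$$\frac{rD_0}{N\eta m}+(r-1)\frac{2rL}{\eta N}=O(1/L).\qquad∎$$

## 4 The Lower Bound

We show that all moments $\Lambda_T(z)$ with $|T|\le q$ can be estimated from a common string of $w^{O(1)}$ bits.

### 4.1 Few behaviors at each scale

Let $A$ be a shape of size $r$, let $D\ge D_A$ be a scale, and let $K$ be a positive integer. The next definition describes how the rest of a query tuple can interact with $A$.

**Definition 3.** An *$(A,D,K)$-test* is a mixture of functions of the form
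$$G(v,\rho)=\mathbf 1[\rho\in J]\prod_{j=1}^Kg_j(v+\rho c_j),$$
where each $g_j$ is 1-bounded, each *slope* $c_j$ lies outside $(-D,a_r+D)$, and $G$ vanishes for $|v|>KD$. Put
$$\langle F,G\rangle_D=\frac1D\iint FG\,dv\,d\rho,\qquad\|F\|_{A,D,K}=\sup_G|\langle F,G\rangle_D|,$$
where the supremum is over these tests.

This seminorm is at most $2K$ on 1-bounded functions. Let $\mathcal F_{A,D}$ be the set of functions $F^z_{A,D}$, as $z$ ranges over all 1-bounded functions on $\mathbb R$. It is closed under translation in the first variable.

**Lemma 4.** *For constants $r,K$ and $\alpha>0$, the set $\mathcal F_{A,D}$ contains an $\alpha$-net of size $N^{O(1)}$ for $\|\cdot\|_{A,D,K}$. The bound is uniform in $A$ and $D$.*

*Proof.* Rescale $v$ by $D$. Let $\kappa:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $[-K-1,K+1]$, and zero outside $[-K-2,K+2]$. The function $\chi(v,\rho)=\kappa(v)\kappa(v-\rho/2)$ has bounded support, and equals 1 on the support of every test.

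Let $F,F'\in\mathcal F_{A,D}$. By (3), $\chi\cdot(F-F')/2$ is a mixture of compactly supported products of $r+2$ factors, with slopes in $[-1/2,a_r/D]\subseteq[-1/2,4r]$. A factor with slope $c$ is invariant along the direction $(-c,1)$. Each factor of a test either has slope at distance at least $1/2$ from all these slopes, or depends only on $\rho$. So the angle condition of Lemma 2 holds with a constant. With $d=(r+2)(K+1)$, that lemma gives
$$\|F-F'\|_{A,D,K}^{2^{K+1}}\lesssim\|\chi F-\chi F'\|_{U^d}.$$
The rescaled functions $\chi F$ are $O(N)$-Lipschitz. Apply Lemma 1, and choose one $F$ from each class that occurs. ∎

### 4.2 Few scales

Fix a distribution on strings $z\in\{\pm1\}^m$, and let $p$ be uniform in $[0,M)$ and independent of $z$. Positions are read modulo $M$.

A *sampler of length $b$* is a randomized map $\sigma(z,p)$ with values in $\{0,1\}^b$. A *$K$-probe of $\sigma$ at scale $D$* chooses $\tau$ uniformly in $[-KD,KD)$ and returns
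$$\big(\lfloor N^2\tau/D\rfloor,\ \sigma(z,p+\tau)\big).$$
Let $\nu_D(z,p)$ be its law given $(z,p)$. The set of possible outputs does not depend on $D$.

**Lemma 5.** *Let $\sigma$ have length $b\ge1$, let $K$ be a constant positive integer, and let $0<\gamma<1$. There is a set $S$ of $O(b\gamma^{-2}\log(N/\gamma))$ scales such that, for every scale $D$, some $D^*\in S$ satisfies*
$$\mathbb E_{z,p}\,\mathrm{TV}\big(\nu_D(z,p),\nu_{D^*}(z,p)\big)\le\gamma .$$

*Proof.* Put $\beta=\gamma/6$. For $0\le a\le\log M$, let $\mu_a(z,p)$ be the law of $\sigma(z,p')$, where $p'$ is uniform in the dyadic interval of length $2^a$ containing $p$. The expected entropy $h_a=\mathbb E\,H(\mu_a(z,p))$ lies in $[0,b]$. For $a\le a'$,
$$h_{a'}-h_a=\mathbb E\,\mathrm{KL}\big(\mu_a(z,p)\,\|\,\mu_{a'}(z,p)\big)\ge0 .$$
So the indices split into at most $b/\beta^2+1$ intervals, on each of which $h$ varies by at most $\beta^2$. For each such interval $[a,a']$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\mu_a,\mu_{a'})\le\beta$.

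Let $\ell=\lceil\log(2KN^2/\beta)\rceil$, and suppose $D=2^s$ with $a+\ell\le s\le a'-\ell$. We modify the probe at scale $D$ in three steps.

1. Keep its first output, but evaluate $\sigma$ at a uniform point of the dyadic interval of length $2^a$ containing $p+\tau$. Given the first output, $p+\tau$ is uniform on an interval of length $D/N^2$. Only the two dyadic intervals at its ends are affected, so the cost in total variation is at most $2\cdot2^aN^2/D\le\beta$.
2. The second output is now drawn from $\mu_a(z,p+\tau)$. Draw it from $\mu_{a'}(z,p+\tau)$ instead. Since $p+\tau$ is uniform and independent of $z$, the expected cost is at most $\beta$.
3. Draw it from $\mu_{a'}(z,p)$ instead. This matters only if $p$ and $p+\tau$ lie in different dyadic intervals of length $2^{a'}$, which has probability at most $KD/2^{a'}\le\beta$.

The resulting law is the product of a uniform distribution and $\mu_{a'}(z,p)$. It does not depend on $s$. Hence any two such scales are within expected distance $6\beta=\gamma$.

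For each interval $[a,a']$, put into $S$ every scale $2^s$ with $s$ within $\ell$ of an endpoint, and one of the remaining scales if there are any. ∎

### 4.3 A short list of samplers for all shapes

We keep the distribution of $(z,p)$ from Section 4.2.

**Proposition 1.** *For constants $r,K$ and $\alpha>0$, there is a family $\Sigma$ of $O(w^{3r^2})$ samplers, each of length $O(w^{r+1})$, with the following property. For every shape $A$ of size $r$ and every scale $D\ge D_A$, there are a sampler $\sigma\in\Sigma$ and a rule that turns $\sigma(z,p)$ into a function $\Phi\in\mathcal F_{A,D}$ such that*
$$\mathbb E\,\big\|F^z_{A,D}(p+\cdot\,,\cdot)-\Phi\big\|_{A,D,K}\le\alpha .$$
*The implied constants do not depend on the distribution of $z$.*

*Proof.* We use induction on $r$, for all $K$ and $\alpha$ at once. The argument below includes the base case. Write $F=F^z_{A,D}(p+\cdot\,,\cdot)$ and $\beta=\alpha/10$.

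**Step 1: It suffices to estimate polynomially many tests.** Take a $\beta$-net $\mathcal N$ from Lemma 4. For each pair $\Phi_1,\Phi_2\in\mathcal N$, choose a test that attains $\|\Phi_1-\Phi_2\|_{A,D,K}$ to within $\beta$. Let $\mathcal G$ be the set of these $N^{O(1)}$ tests.

Suppose we have estimates $X_G$, and let $\mathcal E=\max_{G\in\mathcal G}|X_G-\langle F,G\rangle_D|$. Output a $\Phi\in\mathcal N$ that minimizes $\max_{G\in\mathcal G}|X_G-\langle\Phi,G\rangle_D|$. A net point $\Phi^*$ closest to $F$ has value at most $\mathcal E+\beta$, so $\Phi$ does too. The test chosen for this pair gives $\|\Phi-\Phi^*\|_{A,D,K}\le2\mathcal E+3\beta$. Thus
$$\|F-\Phi\|_{A,D,K}\le2\mathcal E+4\beta.\tag{4}$$

**Step 2: Each test is an average of local quantities.** For $G\in\mathcal G$, let $\bar G(v,\rho)=\mathbb E_{\xi\in[0,D/N]}G(v-\xi,\rho)$. This function is $(2N/D)$-Lipschitz in $v$, vanishes for $|v|>(K+1)D$, and satisfies
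$$\langle F,G\rangle_D=\frac1D\iint F^z_A(p+v,\rho)\,\bar G(v,\rho)\,dv\,d\rho .$$

If $r=1$, define $I_G(p',\tau)=z(p')\int\bar G(\tau,\rho)\,d\rho$. If $r\ge2$, define
$$H_\tau(v,\rho)=\bar G(\tau+v,\rho)\,\mathbf 1[0\le v-\rho D_A<D_A],$$
$$I_G(p',\tau)=\frac1{D_A}\iint F^z_A(p'+v,\rho)\,H_\tau(v,\rho)\,dv\,d\rho .$$
For each $\rho\in J$, the indicator restricts $v$ to an interval of length $D_A$ inside $[0,3D_A]$.

In both cases $|I_G|\le1$. With $K_1=K+4$ and $\tau$ uniform in $[-K_1D,K_1D)$, Fubini's theorem gives
$$\langle F,G\rangle_D=2K_1\,\mathbb E_\tau I_G(p+\tau,\tau).\tag{5}$$
Let $\hat\tau$ be $\tau$ rounded down to a multiple of $D/N^2$. Replacing the second argument of $I_G$ by $\hat\tau$ changes its value by at most $2/N$.

**Step 3: The local quantities can be estimated recursively.** We define a sampler $\sigma_0$ whose value at $p'$ determines an estimate $\hat I_G(p',\tau)$ for every $G$ and $\tau$. If $r=1$, let $\sigma_0(z,p')$ be the bit $z(p')$, and let $\hat I_G=I_G$.

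If $r\ge2$, apply the induction hypothesis to $A'$ and $A''$ at scale $D_A$, with parameters $K_2=K+10r$ and $\alpha_2=\beta/(4K_1)$. Let $\sigma_0$ be the pair of samplers obtained. Evaluated at $p'$, they produce functions $\Phi'$ and $\Phi''$. Denote the errors of these functions, in their respective seminorms, by $\mathcal E'$ and $\mathcal E''$. Set
$$\hat I_G(p',\tau)=\frac1{D_A}\iint\Phi'(v,\rho)\,\Phi''(v+\rho a^*,\rho)\,H_\tau(v,\rho)\,dv\,d\rho .$$
We claim that, simultaneously for all $G$ and $\tau$,
$$|I_G(p',\tau)-\hat I_G(p',\tau)|\le\mathcal E'+\mathcal E''.\tag{6}$$

To see this, replace the two factors of $F^z_A$ in turn. In the first replacement, the left factor is integrated against $F^z_{A'',D_A}(p'+v+\rho a^*,\rho)H_\tau(v,\rho)$. This is a mixture of products supported on $|v|\le3D_A$. Their slopes are the points of the right part of $A$, the slopes of $G$, and $-D_A$. There are at most $K+r$ of them, and all are at distance at least $D_A$ from the interval spanned by $A'$. So this function is an $(A',D_A,K_2)$-test, and the replacement costs at most $\mathcal E'$.

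In the second replacement, the right factor is integrated against $\Phi'H_\tau$. Since $\Phi'\in\mathcal F_{A',D_A}$, this is again a mixture of products. All their slopes are at distance at least $D_A$ from $[a^*,a_r]$. The substitution $v'=v+\rho a^*$ subtracts $a^*$ from every slope and leaves the support in $|v'|\le(8r+3)D_A$. We obtain an $(A'',D_A,K_2)$-test, so this replacement costs at most $\mathcal E''$. This proves (6).

**Step 4: Sampling.** Take $Q$ independent $K_1$-probes of $\sigma_0$ at scale $D$, with offsets $\tau_1,\dots,\tau_Q$. Their outputs determine
$$X_G=\frac{2K_1}Q\sum_{j=1}^Q\hat I_G(p+\tau_j,\hat\tau_j).$$
Each $p+\tau_j$ is uniform and independent of $z$, so the induction hypothesis bounds the expectation of the right side of (6) by $2\alpha_2$. Given $(z,p)$, apply Hoeffding's inequality to the empirical version of (5), and take a union bound over $\mathcal G$. We get
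$$\mathbb E\,\mathcal E\le2K_1\Big(O\big(\sqrt{w/Q}\big)+\frac2N+2\alpha_2\Big)\le2\beta,$$
if $Q$ is a sufficiently large constant multiple of $w$. By (4), the expected error of $\Phi$ is at most $8\beta$.

**Step 5: Reducing the number of scales.** Apply Lemma 5 to the $K_1$-probes of $\sigma_0$, with $\gamma=\beta/(2KQ)$. Let $\sigma$ consist of $Q$ independent probes at the representative scale $D^*$. Process its output exactly as if the probes had been taken at scale $D$.

Given $(z,p)$, this changes the law of the output by at most $Q\cdot\mathrm{TV}(\nu_D,\nu_{D^*})$. The error of $\Phi$ never exceeds $4K$. Its expectation therefore grows by at most $4KQ\gamma=2\beta$, and is at most $\alpha$.

**Counting.** The sampler $\sigma_0$ has length $O(w^r)$, so $\sigma$ has length $O(w^{r+1})$. The sampler $\sigma$ is determined by $\sigma_0$ and $D^*$.

For $r=1$, there is one choice of $\sigma_0$ and there are $O(w^3)$ choices of $D^*$. For $r\ge2$, the number of choices of $\sigma_0$ is at most
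$$\sum_{r'=1}^{r-1}O\big(w^{3r'^2+3(r-r')^2}\big)=O\big(w^{3r^2-6(r-1)}\big).$$
Each has $O(w^{r+3})$ choices of $D^*$. Since $r+3\le6(r-1)$, the total is $O(w^{3r^2})$. ∎

### 4.4 Proof of Theorem 1

By averaging, we can fix the key and any other coins of the encoder so that
$$\sum_{i=1}^n\mathbb E\,[x_i\,\mathsf{Dec}(y,i)]\ge2\varepsilon n .$$
Let $z=C(x)$ for a uniform message $x$. Let $\mu_i(z)\in[-1,1]$ be the mean output of the decoder on index $i$, over the channel and the decoder's coins. Fact 1 already gives $n=O(m)$, so we may assume that $m$ is large.

A decision tree of depth $q$ is a polynomial of degree at most $q$ whose coefficients have total absolute value at most $2^q$. Hence
$$\mu_i(z)=\sum_{|T|\le q}c_{i,T}\Lambda_T(z),\qquad\sum_T|c_{i,T}|\le2^q.\tag{7}$$

Apply Proposition 1 for each $r\le q$, with $K=8$ and $\alpha=\varepsilon\eta^2/2^{q+1}$. Choose $p$ uniformly in $[0,M)$, and let $\mathsf S$ list the outputs at $(z,p)$ of all the resulting samplers. Its length is
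$$b=O(w^{3q^2+q+1})=O(w^{4q^2}).$$

We now estimate $\Lambda_T(z)$ from $(p,\mathsf S)$, for a nonempty $T=\{t_1<\dots<t_r\}$ with $r\le q$. Given $\psi$, the pair $(\phi(t_1),\rho)$ has density $G_\psi/(\eta^2m)$, where
$$G_\psi(v,\rho)=\mathbf 1[\rho\in J]\cdot\mathbf 1\big[0\le v+m-\rho(m+t_1+\psi(t_1))\le\eta m\big].$$
The slope of the second factor is at most $-m\le-D_0$, and $G_\psi$ is supported on $0\le v\le2m$. So $G_\psi(p+\cdot\,,\cdot)$ is an $(A_\psi,D_0,8)$-test. By Lemma 3,
$$\Lambda_T(z)=\frac{D_0}{\eta^2m}\,\mathbb E_\psi\big\langle F^z_{A_\psi,D_0}(p+\cdot\,,\cdot),\,G_\psi(p+\cdot\,,\cdot)\big\rangle_{D_0}+O(1/L).$$
The inner product does not depend on $p$. Since there are finitely many strings $z$, the average over $\psi$ equals a finite convex combination, with the same points and weights for all $z$.

In each term, replace $F^z_{A_\psi,D_0}(p+\cdot\,,\cdot)$ by the function that Proposition 1 computes from $\mathsf S$. This estimates $\Lambda_T(z)$ with expected absolute error at most $\alpha/\eta^2+O(1/L)\le\varepsilon/2^q$.

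Substitute these estimates and $\Lambda_\emptyset=1$ into (7), and truncate the result to $[-1,1]$. We obtain $\hat\mu_i(p,\mathsf S)$ with $\mathbb E|\hat\mu_i-\mu_i(z)|\le\varepsilon$. Therefore $\mathbb E\sum_ix_i\hat\mu_i\ge\varepsilon n$.

For fixed $p$, the message is still uniform and the vector $\hat\mu$ takes at most $2^b$ values. Fact 1 gives $\varepsilon n\le\sqrt{2nb}$, so
$$n\le2b/\varepsilon^2=O\big((\log\log m)^{4q^2}\big).\qquad∎$$

## 5 Constant-Query Codes for Oblivious Channels

The notation of Sections 3 and 4 is not used here. Fix $k\ge1$, and let $r=\lceil n^{1/k}\rceil$. By padding the message, we may assume that $n=r^k$. Let $B\ge100$ be an integer constant, chosen at the end, and put
$$\gamma=1/B,\qquad P=B^{r+1}.$$
In error terms written $O(\gamma)$, the implied constant depends only on $k$.

A *stencil* is a sequence of integers $0=a_1<\dots<a_q$. Real numbers $p_1<\dots<p_q$ form a *faithful copy* of it if there is a $\rho$ with $|\rho-1|\le\gamma$ such that
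$$\Big|\frac{p_{l+1}-p_l}{a_{l+1}-a_l}-\rho\Big|\le\frac1P\qquad\text{for all }l<q.$$
The same inequality then holds for any two indices, consecutive or not. So faithfulness is preserved by passing to corresponding subsequences and by dividing both sequences by the same factor.

### 5.1 A code for nearly affine maps

Let $\mathrm{sq}$ be the 1-periodic function that equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Its autocorrelation is
$$\mathrm{tri}(\beta)=\int_0^1\mathrm{sq}(\alpha)\,\mathrm{sq}(\alpha+\beta)\,d\alpha=1-4\,\mathrm{dist}(\beta,\mathbb Z).$$
This function is 4-Lipschitz and satisfies $\mathrm{tri}(\beta+1/2)=-\mathrm{tri}(\beta)$. For even $q$, we have $\int_0^1\mathrm{tri}^q=1/(q+1)$.

**Lemma 6.** *For each $0\le j\le k$ there are a constant $c_j>0$ depending only on $j$, an integer $E_j=2^{O(r^j)}$, and for each $i\in[r^j]$ a stencil of $2^{j+1}$ points in $[0,E_j]$, such that the following holds. For every $x\in\{\pm1\}^{r^j}$ there is a random function $h_x:\mathbb R\to\{\pm1\}$ with two properties.*

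*(a) On any interval of length $\lambda$, the function $h_x$ is nonconstant with probability at most $5\lambda$.*

*(b) For every faithful copy $(p_l)$ of the $i$-th stencil, $\mathbb E\prod_lh_x(p_l)=c_jx_i+O(\gamma)$.*

*Proof.* For $j=0$, use the stencil $(0,1)$ and the function $h_x(p)=\mathrm{sq}(\alpha+(1-x)p/4)$, with $\alpha$ uniform in $[0,1]$. Both properties hold with $c_0=E_0=1$.

Suppose the lemma holds for $j$, and put $q=2^{j+1}$. Split a message of length $r^{j+1}$ into $r$ blocks. Let $h_1,\dots,h_r$ be independent encodings of these blocks, given by the induction hypothesis. Define
$$S_r=BP,\qquad S_{b-1}=BE_jS_b,\qquad d_b(p)=\frac{1-h_b(p/S_b)}2\in\{0,1\}.$$
Choose $\omega_0$ uniformly in $[0,1]$, and define the frequency
$$\omega(p)=\omega_0+\frac12\sum_{b=1}^rB^{-b}d_b(p)\in[0,2].$$
Partition $\mathbb R$ into cells of length $P$, with a uniformly random offset. Give each cell an independent uniform phase in $[0,1]$, and let $\alpha(p)$ be the phase of the cell containing $p$. The new function is
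$$h_x(p)=\mathrm{sq}\big(\omega(p)\,p+\alpha(p)\big).$$

Consider a bit $x_i$ in block $b$, whose stencil within that block is $(a_l)_{l\le q}$. Its new stencil consists of the $q$ pairs
$$S_ba_l,\quad S_ba_l+B^b .$$
We can take $E_{j+1}=2S_1E_j$. Then $\log E_{j+1}=r\log E_j+O(r)=O(r^{j+1})$.

*Property (a).* An interval of length $\lambda$ contains a cell boundary, or a change in some $d_b$, with probability at most $\lambda/P+\sum_b5\lambda/S_b\le\lambda$. Otherwise $h_x$ is, on this interval, a square wave with uniform phase and frequency at most 2. Such a wave changes sign with probability at most $4\lambda$.

*Property (b).* Let $(p_l,p'_l)_{l\le q}$ be a faithful copy of the new stencil, with slope $\rho$. Different pairs are more than $P$ apart, so they never share a cell. Each of the following events has probability $1-O(\gamma)$.

* Every interval $[p_l,p_l']$ lies in one cell, and all the digits $d_{b'}$ are constant on it. Indeed, these intervals have length at most $2B^r=2\gamma P$.
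* The digits $d_1,\dots,d_{b-1}$ are constant on $[p_1,p_q']$. This interval has length at most $4S_bE_j$, so the failure probability is at most $\sum_{b'<b}20S_bE_j/S_{b'}=O(\gamma)$.

When both events hold, averaging the product of the $2q$ values of $h_x$ over the cell phases gives
$$\prod_{l=1}^q\mathrm{tri}\big(\omega(p_l)(p_l'-p_l)\big).\tag{8}$$
Put
$$\beta=\rho B^b\Big(\omega_0+\frac12\sum_{b'<b}B^{-b'}d_{b'}(p_1)\Big).$$
Faithfulness gives $|p_l'-p_l-\rho B^b|\le B^b/P\le\gamma$. The digits after the $b$-th contribute $O(\gamma)$ to $\rho B^b\omega(p_l)$, and $|\rho-1|\le\gamma$. Therefore
$$\omega(p_l)(p_l'-p_l)=\beta+\tfrac12d_b(p_l)+O(\gamma),$$
and (8) equals
$$\mathrm{tri}(\beta)^q\prod_{l=1}^qh_b(p_l/S_b)+O(\gamma).$$

Given $h_1,\dots,h_r$, the variable $\beta$ is uniform on an interval of length at least $B/2$. So the conditional mean of $\mathrm{tri}(\beta)^q$ is $1/(q+1)+O(\gamma)$. Finally, $(p_l/S_b)$ is a faithful copy of $(a_l)$. The induction hypothesis now gives (b), with $c_{j+1}=c_j/(q+1)$. ∎

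### 5.2 The encoder and the decoder

Apply Lemma 6 with $j=k$, and write $q=2^{k+1}$ and $E=E_k$. Let $U$ be a power of two in $[n^2,2n^2)$, and set
$$\ell=\lceil\log(E/\gamma)\rceil,\qquad L=\ell^2(P/\gamma)^4,\qquad m=U\cdot2^{L+\ell},\qquad\delta_k=\gamma^2/4 .$$
Since $\ell=O(r^k)$ and $P=2^{O(r)}$, we have $m=\exp(\exp(O(n^{1/k})))$.

**Encoder.** The key contains a uniform $s\in\{0,\dots,L-1\}$ and the coins used below. Divide $[m]$ into $U$ equal consecutive segments. For each segment draw an independent copy of $h_x$, and put $z_t=h_x(t/2^s)$ for all $t$ in that segment.

**Decoder.** On input $i$, let $(a_l)$ be the $i$-th stencil. Choose $t$ uniformly in $[m/2]$, and output $\prod_{l=1}^qy_{t+2^sa_l}$.

Under a $\delta_k$-bounded pattern, all these queries lie inside the received word.

### 5.3 Edit patterns are nearly affine at most scales

Fix a $\delta_k$-bounded edit pattern. For a received position $t$, let $\phi(t)$ be the codeword index of the last non-inserted symbol at or before $t$, or $0$ if there is none.

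Given $s$ and a stencil $(a_l)$, call $t\in[m/2]$ *good* if all of the following hold:

* No position $t+2^sa_l$ is an insertion.
* The indices $\phi(t+2^sa_l)$ lie in one segment.
* The numbers $2^{-s}\phi(t+2^sa_l)$ form a faithful copy of the stencil.

**Lemma 7.** *For all but an $L^{-1/2}$ fraction of $s\in\{0,\dots,L-1\}$, and for each of the $n$ stencils, a $1-O(\gamma)$ fraction of $t\in[m/2]$ are good.*

*Proof.* Let $f(t)=\phi(t+1)-\phi(t)-1$ for $t\in[m/2]$, and extend $f$ periodically. Each edit contributes at most one to $\sum_t|f(t)|$, so $\mathbb E_t|f(t)|\le4\delta_k=\gamma^2$.

Let $f_s(t)$ be the mean of $f$ on $\{t,\dots,t+2^s-1\}$. Put $\theta(v)=\sqrt{1+v^2}$ and $u_s=\mathbb E_t\,\theta(f_s(t))$. By convexity, $u_s$ is nonincreasing, and it lies in $[1,2]$. Hence $\sum_{s<L}(u_s-u_{s+\ell})\le\ell$. All but an $L^{-1/2}$ fraction of $s$ therefore satisfy
$$u_s-u_{s+\ell}\le\ell/\sqrt L=(\gamma/P)^2.$$
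Fix such an $s$.

Generate a uniform $t$ as $t_0+2^sj$ modulo $m/2$, where $t_0\in[m/2]$ and $j\in\{0,\dots,2^\ell-1\}$ are uniform and independent. Put
$$\beta=f_{s+\ell}(t_0),\qquad Z=f_s(t_0+2^sj)-\beta .$$
Then $\mathbb E[Z\mid t_0]=0$, so
$$u_s-u_{s+\ell}=\mathbb E\big[\theta(\beta+Z)-\theta(\beta)-\theta'(\beta)Z\big].$$
The expression in brackets is nonnegative. When $|\beta|\le1$ it is $\Omega(\min(Z^2,|Z|))$, because $\theta''$ is bounded below on $[-2,2]$. Treating $|Z|\le1$ by Cauchy–Schwarz and $|Z|>1$ directly, we obtain
$$\mathbb E\big[|Z|\cdot\mathbf 1[|\beta|\le1]\big]=O(\gamma/P).\tag{9}$$

Let $\mathcal A$ be the event that $|\beta|\le\gamma$, $j+E\le2^\ell$ and $t+2^sE\le m/2$. It has probability $1-O(\gamma)$, since $\mathbb E|\beta|\le\gamma^2$ and $E/2^\ell\le\gamma$. On $\mathcal A$, with $\rho=1+\beta$,
$$\frac{\phi(t+2^sa_{l+1})-\phi(t+2^sa_l)}{2^s(a_{l+1}-a_l)}-\rho=\mathop{\mathbb E}_{a_l\le a<a_{l+1}}\big[f_s(t_0+2^s(j+a))-\beta\big],$$
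where $a$ ranges over integers.

For each fixed $a$, the index $j+a$ lies in $\{0,\dots,2^\ell-1\}$ on $\mathcal A$, and it takes each value with probability at most $2^{-\ell}$. By (9), the absolute value of the right side, restricted to $\mathcal A$, has expectation $O(\gamma/P)$. Markov's inequality and a union bound over $l$ show that the copy is faithful with probability $1-O(\gamma)$.

Each query is an insertion with probability at most $4\delta_k$. If no query is an insertion and the copy is faithful, then the indices span at most $2^{s+1}E$. They can cross a segment boundary only if $\phi(t)$ lies within that distance of the end of a segment. There are at most $U2^{s+1}E\le\gamma m$ such indices, and $\phi$ is injective on non-inserted positions. So this event also has probability $O(\gamma)$. ∎

### 5.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Fix a $\delta_k$-bounded pattern and a value of $s$ for which the conclusion of Lemma 7 holds. Fix $x$ and $i$, and define
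$$Y=\frac2m\sum_{t\text{ good}}x_i\prod_{l=1}^qy_{t+2^sa_l}.$$
The set of good $t$ does not depend on the copies of $h_x$, and $Y$ does not depend on the inserted symbols. Lemmas 6 and 7 give $\mathbb EY\ge c_k-O(\gamma)$.

Group the terms of $Y$ by the segment that they read. The $U$ groups are independent. Each has at most $m/U$ terms, and so contributes at most $2/U$ in absolute value. By Hoeffding's inequality,
$$\Pr[Y<\mathbb EY-\gamma]\le e^{-\gamma^2U/8}.$$
Take a union bound over the $n2^n$ pairs $(x,i)$, and recall that $U\ge n^2$. Including the choice of $s$, the total failure probability over the key is at most
$$\nu=L^{-1/2}+e^{-\Omega(n^2)}=2^{-\Omega(n^{1/k})}.$$

For every other key, the values of $t$ that are not good change the decoder's mean output by $O(\gamma)$, whatever symbols are inserted. Thus $\mathbb E[x_i\,\mathsf{Dec}(y,i;R)]\ge c_k-O(\gamma)$ for all $x$ and $i$. Choose $B$, depending only on $k$, so that this is at least $c_k/2$. The theorem follows with $\varepsilon_k=c_k/4$. ∎

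*Proof of Corollary 2.* The channel's pattern is independent of the key. By averaging, some fixed key fails on a set of patterns of probability at most $\nu$. Build this key into the encoder and the decoder. For every $x$ and $i$, decoding then succeeds with probability at least $(1-\nu)(1/2+\varepsilon_k)\ge1/2+\varepsilon_k/2$, for large $n$. ∎
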